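# A Tight Square Law for False Discovery Rate Control in Worst-Case Behavior Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior discovery looks for conditions under which a black-box model shows some behavior unusually often. Madras et al. (2026) propose the false discovery rate (FDR) as its reliability standard. We determine how much this standard can save over family-wise error (FWER) control. We consider any finite list of claims that a binary outcome exceeds a common baseline rate, under known prompt distributions that may overlap arbitrarily. All guarantees are worst-case over memoryless targets.

Suppose an adaptive $B$-query algorithm has $\mathrm{FDR}\le1/8$ and, whenever an effect of size $\Delta$ exists, reports something with probability at least $1/2$. We show that $O(B^2)$ non-adaptive queries then find every effect of size $40\Delta$ under FWER control. The exponent 2 is optimal, even against adaptive FWER procedures. However, a polynomial advantage never survives the deletion of hypotheses. If, on every sub-list, $B$ queries find half of the effects of size $\Delta$ on average at this FDR, then $O(B)$ non-adaptive queries find all effects of size $\Delta\,\mathrm{polylog}(B)$ under FWER control. Neither upper bound depends on the number of prompts or hypotheses.

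## 1 Introduction

Madras et al. (2026) formalize behavior discovery: an algorithm spends a query budget on a target model and returns hypotheses about it. They ask for FDR control, and they measure power by the number of true discoveries. Their method, DISCO, selects hypotheses adaptively and tests each on fresh queries. They leave hypothesis search, data reuse and hypothesis modification open.

Behind this program lies a question of cost. The reason to tolerate some false discoveries is to save queries, so how many can be saved? When each query concerns one hypothesis, the known budgets for FDR and FWER control differ by logarithmic factors in the number of hypotheses (Jamieson and Jain, 2018). That says little about behavior discovery. One prompt can be relevant to many hypotheses, and a list of natural-language hypotheses can be exponentially larger than the budget.

We answer the question for common-baseline rate claims with known prompt distributions, in the worst case over targets. Our contributions are as follows.

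- **FDR saves at most a square root (Sec. 3.2).** An FDR-controlling algorithm that can make even one discovery with $B$ queries yields a non-adaptive procedure that estimates all rates simultaneously with $O(B^2)$ queries. The effect size loses only a constant factor.
- **It can save that much (Sec. 3.3).** For some lists, at a fixed effect size, finding all behaviors takes $O(d\log d)$ queries under FDR control and $\Omega(d^2)$ under FWER control.
- **The advantage depends on dilution (Sec. 4).** This is our main result. If FDR control with constant power is possible on every sub-list, then a non-adaptive FWER procedure matches it, up to a constant in the budget and a polylogarithm of the budget in the effect size.

The results count queries and make no claim about computation.

## 2 Behavior Discovery

**Notation.** Let $\mathcal X$ be a finite set of prompts. A *target* is any $f\in[0,1]^{\mathcal X}$. Querying $x$ returns an independent $\mathrm{Bernoulli}(f_x)$ outcome, which records whether the response shows the property of interest.

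A *list* is a finite set $\mathbb H$ of hypotheses, each with a known prompt distribution $P_h$. It may contain everything a discovery agent could write. Two hypotheses may share a distribution, as paraphrases do. Put $\mathcal P=\{P_h:h\in\mathbb H\}$.

The *rate* of $h$ is $\langle P_h,f\rangle$, and its *effect* is the rate minus $1/2$. We call $h$ a *behavior* if its effect is positive, and *null* otherwise. Let $T_\Delta$ be the set of *$\Delta$-behaviors*, those with effect at least $\Delta$.

An algorithm makes at most $B$ randomized, adaptive queries and reports $R\subseteq\mathbb H$. Its FDR is $\mathbb E[\#\{\text{nulls in }R\}/\max(|R|,1)]$. Its FWER is the probability that $R$ contains a null. Logarithms are natural.

**Definition 2.1 (Reliable algorithms).** An algorithm is *$\Delta$-reliable* on $\mathbb H$ if, for every target,
$$\mathrm{FDR}\le\tfrac18\qquad\text{and}\qquad\mathbb E|R\cap T_\Delta|\ge\tfrac12|T_\Delta|.$$
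It is *weakly $\Delta$-reliable* if the second condition is relaxed to $\Pr(R\ne\emptyset)\ge1/2$ whenever $T_\Delta\ne\emptyset$.

**Definition 2.2 (Census).** An *$(\varepsilon,\delta)$-census*, for $0<\delta<1$, chooses all its queries before seeing any outcome and then estimates every rate. For every target, all errors are below $\varepsilon$ with probability at least $1-\delta$.

### 2.1 Motivating the Comparison

A census is a demanding standard. Report $h$ when its estimate is at least $1/2+\varepsilon$. With probability at least $1-\delta$, this returns every $2\varepsilon$-behavior and no null. On the same event, any claim about other baselines, mixtures or comparisons that follows from the error bounds is true. Such claims can therefore be written and modified after seeing the data.

FDR control permits a shortcut that a census lacks. Many true reports can pay for a few untested ones (Finner and Roters, 2001). We call this *dilution*.

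The baseline $1/2$ is only a normalization. For a common baseline $p_0\in(0,1)$, put $c=\min(p_0,1-p_0)$ and randomize each outcome to have mean $p_0+2c(f_x-1/2)$. Theorems 1 and 3 then hold with $\Delta/(2c)$ in place of $\Delta$ in their conclusions.

## 3 The Square Law

### 3.1 Background: Designs

A *design* is a vector $n\ge0$ with $\sum_xn_x=B$. Write
$$\langle y,z\rangle_n=\sum_xn_xy_xz_x,\qquad\|z\|_n^2=\langle z,z\rangle_n,\qquad\|u\|_{1/n}^2=\sum_xu_x^2/n_x,$$
with $0/0=0$. A *batch* from $n$ consists of $B$ independent prompts $x_j\sim n/B$ and their outcomes $y_j$. If $\|u\|_{1/n}<\infty$, then
$$\widehat m(u)=\sum_{j=1}^By_j\,u_{x_j}/n_{x_j}\tag{1}$$
has mean $\langle u,f\rangle$ and variance at most $\|u\|_{1/n}^2$.

### 3.2 Using an FDR Algorithm to Build a Census

The construction only simulates the given algorithm $\mathcal A$ on fair coins. We pad $\mathcal A$ to make exactly $B$ queries.

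> **Algorithm 1: A census from an FDR algorithm**
>
> **Phase 1: Simulation.** Under $f\equiv1/2$, let $\nu_x$ be the expected number of queries of $\mathcal A$ to $x$. Let $\pi(h)=\mathbb E[\mathbf 1\{h\in R\}/\max(|R|,1)]$.
>
> **Phase 2: Sampling.** Draw $\ell=\lceil6B+17+8\log(1/\delta)\rceil$ batches from $\nu$. For each $h$, choose $u$ minimizing $\|P_h-u\|_1+\|u\|_{1/\nu}$. Let $m_h$ be a median of $\widehat m(u)$ over the batches.
>
> **Phase 3: Fitting.** Choose a target $\hat f$ minimizing $\pi\{h:|\langle P_h,\hat f\rangle-m_h|>8\Delta\}$. Return its rates.

**Theorem 1 (Square law).** If $\mathcal A$ is weakly $\Delta$-reliable on $\mathbb H$ with $B$ queries, then Algorithm 1 is a $(20\Delta,\delta)$-census with $B\lceil6B+17+8\log(1/\delta)\rceil$ queries.

### 3.3 The Square Is Necessary

**Theorem 2 (Quadratic separation).** Let $\alpha,\Delta\in(0,1/8]$, and let $d$ be a sufficiently large even integer. There is a list on $d^2$ prompts with the following properties.

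1. An algorithm with $O(\Delta^{-4}d\log(d/\alpha))$ queries has $\mathrm{FDR}\le\alpha$ and reports all $\Delta$-behaviors with probability at least $1-\alpha/2$, for every target.
2. After paraphrases are removed, every $1/8$-reliable algorithm needs at least $d^2/50$ queries.
3. On the original list, at least $d^2/50$ queries are needed to have $\mathrm{FWER}\le1/8$ and report each $1/8$-behavior with probability at least $1/2$, for every target.

Both theorems are proved in App. C.

## 4 FDR Control Without Dilution

In Theorem 2, deleting hypotheses makes FDR control much harder. Deleting hypotheses never makes a census harder. We now show that, up to logarithms in the effect size, this is the only reason the two can differ.

### 4.1 Defining Hereditary Reliability

**Assumption 1 (Hereditary reliability).** Every sub-list $\mathbb H'\subseteq\mathbb H$ has a $\Delta$-reliable algorithm with $B$ queries.

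The algorithm may be tailored to $\mathbb H'$. We do not ask one output to remain valid after arbitrary deletions. That would force FWER control trivially, by deleting all behaviors.

### 4.2 Proving That Hereditary Reliability Gives a Census

We first sketch the argument, which is given in full in App. D.

**Step 1.** By duality, if every design gives a poor census, then for every design some bounded, sub-Gaussian random perturbation of the target has a large effect on some hypothesis.

**Step 2.** We split these perturbations into *needles* of a single height and information level. A minimax argument produces a random needle that is spread evenly over the prompts. Many independent copies then fit inside one target.

**Step 3.** Each copy comes with a hypothesis that it tends to make true. We hide that hypothesis among exponentially many decoys from $\mathbb H$, and adjust the target so that all decoys are null. This sub-list has at most $B$ behaviors, so dilution is useless. Finding them requires more information than $B$ queries provide.

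#### 4.2.1 Theorem statements

**Theorem 3 (Hereditary FDR control gives a census).** There is an absolute constant $C$ such that, under Assumption 1, $\mathbb H$ has a $(C\Delta\log^{19}(2B),\delta)$-census with $2B\lceil8\log(1/\delta)\rceil$ queries.

Let $\Delta_{\mathrm{her}}(B)$ be the infimum of the $\Delta$ satisfying Assumption 1. Let $\Delta_{\mathrm{FWER}}(B)$ be the infimum of the $\Delta$ for which $B$ non-adaptive queries suffice to report all $\Delta$-behaviors and no null, with probability at least $7/8$ for every target.

**Corollary 4.** For an absolute constant $C$ and every list,
$$\Delta_{\mathrm{her}}(34B)\le\Delta_{\mathrm{FWER}}(34B)\le C\log^{19}(2B)\,\Delta_{\mathrm{her}}(B).$$

*Proof.* For the first inequality, intersect the output with the sub-list. For the second, take $\delta=1/8$ in Theorem 3 and apply Sec. 2.1. ∎

We have not optimized the exponent 19. Theorem 3 describes how costs scale, and gives no useful numerical bound at practical budgets.

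## 5 Conclusion

For worst-case discovery of common-baseline rate claims, FDR control can reduce the query budget to about its square root, and no further. If the same budget must suffice on every sub-list, then FDR control and adaptive search together gain only a polylogarithmic factor in effect size over one reusable sample.

An agent with good prior knowledge may do much better on typical targets, and our results do not limit that. It remains open to find the best power of the logarithm in Theorem 3, and to compute a census efficiently when the list is given only through a hypothesis generator.

## A Related Work

**FDR with adaptive sampling.** The FDR is due to Benjamini and Hochberg (1995). Wang and Ramdas (2022), Fischer et al. (2024) and Madras et al. (2026) control it using e-values. The closest work on its query cost is that of Jamieson and Jain (2018), Xu et al. (2021) and Lin et al. (2026). Their sample-complexity bounds concern hypotheses attached to separate arms. We know of no earlier comparison of FDR and FWER budgets for arbitrary overlapping hypotheses that is independent of their number. Finner and Roters (2001) point out dilution, and Katsevich et al. (2023) study validity after filtering a rejection set.

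**Simultaneous estimation.** Importance sampling for a family of integrals is studied by Bourgain et al. (1989) and Langberg and Schulman (2010). Krieg et al. (2024) bound the gain from adaptivity in linear recovery problems. These works study estimation, whereas our hypotheses provide only a testing guarantee that allows both misses and false reports.

**Borrowed ideas.** The measure $\pi$ in Algorithm 1 is a fractional cover in the sense of Chen et al. (2024). Phase 3 adapts minimum-distance estimation (Yatracos, 1985) and the covering of tests in Hu et al. (2022). Lemma 7 is a bias–variance duality in the spirit of Donoho (1994). Lemma 9 uses the objective of entropy-constrained quantization (Chou et al., 1989). Removing correlations by revealing little information is a familiar device; see Eldan (2020). Passing to a hereditary quantity has a precedent in discrepancy theory; see Dadush et al. (2018).

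## B Preliminaries

We use the following standard results.

**Minimax (Sion, 1958).** For a bi-affine function on two finite-dimensional convex sets, one of them compact, infimum and supremum can be exchanged.

**Sudakov's inequality (Ledoux and Talagrand, 1991, Sec. 3.3).** There is an absolute $C_1\ge1$ with the following property. Suppose a finite set $T$ satisfies $\mathbb E\max_{t\in T}\langle t,\gamma\rangle\le\rho$, where $\gamma$ is standard Gaussian. Then, for each $m\ge1$, $T$ splits into at most $e^m$ sets of Euclidean diameter at most $C_1\rho/\sqrt m$.

**Uniform convexity (Ball et al., 1994).** For $1<b\le2$, half the squared $L_b$ norm is $(b-1)$-strongly convex. Hence a finitely valued random vector $V$ satisfies
$$\mathbb E\|V\|_b^2-\|\mathbb EV\|_b^2\ge(b-1)\mathbb E\|V-\mathbb EV\|_b^2.\tag{2}$$

**Medians.** If each of $\ell$ independent trials fails with probability at most $1/4$, then at least half fail with probability at most $e^{-\ell/8}$, by Hoeffding's inequality.

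**Information.** Write $I$ for mutual information and $H$ for entropy. The Donsker–Varadhan inequality is $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$. By data processing, every event $E$ satisfies
$$P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+1.\tag{3}$$
For independent $J_i$ we have $\sum_iI(J_i;O)\le I(J_1,\dots,J_t;O)$. Suppose also that each $J_i$ is uniform on $K$ values, and that $O$ determines sets $\mathcal I_i$ of size at most $k<K$. Then (3) gives
$$\log(K/k)\sum_{i=1}^t\Pr(J_i\in\mathcal I_i)\le I(J_1,\dots,J_t;O)+t.\tag{4}$$

We also need two consequences of reliability.

**Lemma 5 (Short reports).** If a $\Delta$-reliable algorithm is run on a target with at most $k$ behaviors, then $\mathbb E[|R\cap T_\Delta|\,\mathbf 1\{|R|\le2k\}]\ge|T_\Delta|/4$.

*Proof.* If $|R|>2k$, more than half of $R$ is null. This has probability at most $1/4$ by Markov's inequality. Subtract $|T_\Delta|/4$ from $|T_\Delta|/2$. ∎

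**Lemma 6 (The null design).** For a weakly $\Delta$-reliable algorithm, the design $\nu$ of Algorithm 1 satisfies
$$\langle P,z\rangle\le4\Delta\max(\|z\|_\infty,\|z\|_\nu)\qquad(P\in\mathcal P,\ z\in\mathbb R^{\mathcal X}).\tag{5}$$
In particular, $\Delta\ge1/(4\sqrt B)$ and $\|(P-\nu)_+\|_1\le4\Delta$.

*Proof.* Scale $z$ so that the maximum is 1, and put $f=1/2+z/4$. We have $\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(f_x))\le z_x^2/6$. By the chain rule, the divergence of the transcript under the constant target $1/2$ from the transcript under $f$ is at most $\|z\|_\nu^2/6\le1/6$.

Under the constant target every hypothesis is null, so $\Pr(R\neq\emptyset)\le1/8$. Pinsker's inequality gives $\Pr_f(R\ne\emptyset)\le1/8+12^{-1/2}<1/2$. Thus $f$ has no $\Delta$-behavior, which proves (5).

For the last claims, take $z\equiv1$ and $z=\mathbf 1\{P>\nu\}$. The latter has $\|z\|_\nu\le1$. ∎

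## C Proof of the Square Law

### C.1 Proof of Theorem 1

Assume $16\Delta\le1$, since otherwise the claim is trivial.

**Step 1: $\pi$ gives mass to behaviors.** Suppose a target has a $\Delta$-behavior. The probability that $R\ne\emptyset$ and a uniform element of $R$ is a behavior equals $\Pr(R\ne\emptyset)-\mathrm{FDR}\ge3/8$. The likelihood ratio of any transcript against fair coins is at most $2^B$. So the behaviors of this target have $\pi$-mass greater than $2^{-B-2}$.

**Step 2: Most medians are accurate.** The dual of the norm $\max(\|z\|_\infty,\|z\|_\nu)$ is $P\mapsto\min_u(\|P-u\|_1+\|u\|_{1/\nu})$. By (5), it is at most $4\Delta$ on $\mathcal P$. By Chebyshev's inequality, each batch estimates a given rate to within $8\Delta$ with probability at least $3/4$.

Each median therefore fails with probability at most $e^{-\ell/8}\le\delta2^{-B-3}$. By Markov's inequality, with probability at least $1-\delta$ the true target $f$ has objective value at most $2^{-B-3}$ in Phase 3. Then so does $\hat f$, and
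$$\pi\{h:|\langle P_h,f-\hat f\rangle|>16\Delta\}\le2^{-B-2}.$$

**Step 3: All fitted rates are accurate.** Both functions $\frac12+\frac14(\pm(f-\hat f)-16\Delta)$ are targets. By Step 2, the behaviors of each have $\pi$-mass at most $2^{-B-2}$. By Step 1, neither has a $\Delta$-behavior. Hence $|\langle P_h,f-\hat f\rangle|<20\Delta$ for every $h$. ∎

### C.2 Proof of Theorem 2

Split the prompts into $d$ blocks of size $d$, and put $\Gamma=\lceil2^{d+2}/\alpha\rceil$. For each subset of size $d/2$ of block $j$, include $\Gamma^j$ hypotheses whose distribution is uniform on that subset.

**Part 1.** Let $\mu_j$ be the largest effect in block $j$. It equals $2\int_{1/2}^1F_j^{-1}-1/2$, where $F_j$ is the distribution of the values of $f$ in the block. This functional is 2-Lipschitz in the 1-Wasserstein distance.

Sample $k$ prompts from the block and query each $k$ times. The empirical distribution of the $k$ averages has expected distance at most $1/\sqrt k$ from $F_j$, since sampling prompts and sampling outcomes each contribute at most $1/(2\sqrt k)$. Take $k=\lceil(32/\Delta)^2\rceil$ and a median of $O(\log(d/\alpha))$ repetitions. With probability at least $1-\alpha/4$, this estimates every $\mu_j$ to within $\Delta/4$.

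Let $j^*$ be the last block whose estimate is at least $3\Delta/4$. If there is none, report nothing. Otherwise estimate all values of $f$ in block $j^*$ to within $\Delta/8$, with failure probability at most $\alpha/4$. This takes $O(\Delta^{-2}d\log(d/\alpha))$ queries. Report the hypotheses of block $j^*$ with estimated effect above $\Delta/4$, together with all hypotheses of earlier blocks.

Suppose all estimates are accurate. Then every $\Delta$-behavior is reported, and every report from block $j^*$ is true. Since $\mu_{j^*}\ge\Delta/2$, there are at least $\Gamma^{j^*}$ such reports. Earlier blocks contain at most $2^{d+1}\Gamma^{j^*-1}\le\alpha\Gamma^{j^*}/2$ hypotheses. Hence $\mathrm{FDR}\le\alpha/2+\alpha/2$.

**Part 2.** Each block now has $K=\binom d{d/2}$ hypotheses. Choose independent uniform half-subsets $J_1,\dots,J_d$ of the blocks. Let $f=5/8$ on their union and $f=0$ elsewhere.

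The $1/8$-behaviors are exactly the $J_j$. A half-subset of block $j$ is a behavior only if more than $4/5$ of it lies in $J_j$. By Hoeffding's inequality for sampling without replacement, there are at most $dKe^{-0.09d}$ behaviors.

Let $\mathcal I_j$ be the reported subsets of block $j$ if $|R|\le2dKe^{-0.09d}$, and empty otherwise. The outcomes carry at most $B\log2$ nats, so Lemma 5 and (4) give
$$\tfrac d4\,(0.09d-\log(2d))\le B\log2+d.$$
For large $d$, this implies $B\ge d^2/50$.

**Part 3.** Restrict the output of such an algorithm to one hypothesis per distribution. The result is $1/8$-reliable, so Part 2 applies. ∎

## D Proof of Theorem 3

Assumption 1 holds throughout, and $\nu$ is the design of Lemma 6 for the full list. Set
$$L=\lceil C_0\log(2B)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. Thus $L$ exceeds each absolute constant below, and $2^{-L}$ is smaller than each fixed power of $1/(BL)$ that we need.

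### D.1 From Perturbations to a Census

For a strictly positive design $n$, let $\mathcal S(n)$ be the class of random vectors $z\in[-1,1]^{\mathcal X}$ such that
$$\mathbb Ee^{\langle\theta,z\rangle_n}\le e^{\|\theta\|_n^2}\qquad\text{for all }\theta\in[-1,1]^{\mathcal X}.\tag{6}$$
Define
$$r(n)=\sup_{z\in\mathcal S(n)}\mathbb E\max_{P\in\mathcal P}\langle P,z\rangle\in[0,1].$$
By Jensen's inequality, $\mathcal S(n)$ is closed under conditional expectation. Apply Donsker–Varadhan to $\langle\theta,z\rangle_n-\|\theta\|_n^2$ with $\theta=\mathbb E[z\mid Y]/2$. This gives, for $z\in\mathcal S(n)$ and any $Y$,
$$\mathbb E\|\mathbb E[z\mid Y]\|_n^2\le4I(z;Y).\tag{7}$$

**Lemma 7 (Surrogates).** Let $\xi$ be a centered, possibly unbounded random vector satisfying (6), and let $\rho>r(n)$. There are vectors $(P^\circ)_{P\in\mathcal P}$ with
$$\max_P\|P-P^\circ\|_1\le\rho,\qquad\mathbb E\max_P\langle P^\circ,\xi\rangle\le\rho.$$

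*Proof.* The quantity $\mathbb E\max_P(\|P-P^\circ\|_1+\langle P^\circ,\xi\rangle)$ dominates both left sides, because $\xi$ is centered. It is the maximum of
$$\sum_P\Big(\langle P-P^\circ,y_P\rangle+\big\langle P^\circ,\mathbb E[\xi\mathbf 1\{a=P\}]\big\rangle\Big)$$
over random $a\in\mathcal P$ coupled with $\xi$, and vectors with $\|y_P\|_\infty\le\Pr(a=P)$.

The feasible tuples $(y_P,\mathbb E[\xi\mathbf 1\{a=P\}])_P$ form a convex set. It is compact, by weak-* compactness of the selection probabilities $\Pr(a=P\mid\xi)$. So we may exchange the maximum with the infimum over $(P^\circ)$.

The inner infimum is $-\infty$ unless $y_P=\mathbb E[\xi\mathbf 1\{a=P\}]$ for all $P$. In that case $z=\mathbb E[\xi\mid a]$ is bounded by 1, so $z\in\mathcal S(n)$, and the value is $\mathbb E\langle a,z\rangle\le r(n)$. ∎

**Proposition 8.** $\inf_nr(n)\le L^{19}\Delta$.

*Proof of Theorem 3, given Proposition 8.* Put $\rho=2L^{19}\Delta$ and choose $n$ with $r(n)<\rho$. For a batch from $n$ and independent signs $\epsilon_j$, let $\xi_x=\sum_j\epsilon_j\mathbf 1\{x_j=x\}/n_x$. It satisfies (6), because $\cosh\theta\le1+\theta^2$ on $[-1,1]$.

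Take the surrogates of Lemma 7 and fix $P_0\in\mathcal P$. Estimate $\langle P-P_0,f\rangle$ by $\widehat m(P^\circ-P_0^\circ)$. The bias is at most $2\rho$.

The largest upward and downward fluctuations are both nonnegative, since $P=P_0$ is allowed. Symmetrize, and remove the factors $y_j\in\{0,1\}$ by Jensen's inequality. Each of the two then has expectation at most $2\mathbb E\max_P\langle P^\circ-P_0^\circ,\xi\rangle\le2\rho$.

Estimate $\langle P_0,f\rangle$ with $B$ further queries drawn from $P_0$. The expected error is at most $1/(2\sqrt B)\le\rho$. The largest error over all rates thus has expectation at most $7\rho$, and is below $28\rho$ with probability at least $3/4$. Take coordinatewise medians of $\lceil8\log(1/\delta)\rceil$ repetitions. ∎

### D.2 Decomposing the Hypotheses

The rest of this appendix proves Proposition 8. Suppose that $r^*=\inf_nr(n)>L^{19}\Delta$. Choose a positive design $\omega$ and a number $\rho$ with $r(\omega)<\rho\le2r^*$. Then
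$$B^{-1/2}\le\rho\le2,\qquad\Delta\le\rho/L^{19}.$$
We will construct a design $n$ with $r(n)<\rho/2$, a contradiction.

Apply Lemma 7 to $\omega$ with independent $\xi_x\sim N(0,1/\omega_x)$. Let $u_P$ be $P^\circ$ clipped coordinatewise to $[0,\nu]$. Put $v_P=\min(P,\nu)-u_P$ and $w_P=(P-\nu)_+$. Clipping is a contraction, so
$$P=u_P+v_P+w_P,\quad0\le u_P\le\nu,\quad|v_P|\le\nu,\quad\|v_P\|_1\le\rho,\quad\|w_P\|_1\le4\Delta.\tag{8}$$

Fix a *level* $p\in[L^{28},B]$ and define
$$\tau=\frac\rho{L^4},\qquad m=\frac pL,\qquad\sigma=\frac{C_1\rho}{\sqrt m},\qquad\kappa=\frac p{L^{18}}\ge L^{10}.$$
By Sudakov's inequality and contraction, $\mathcal P$ splits into at most $e^m$ *cells*, within each of which $\|u_P-u_Q\|_{1/\omega}\le\sigma$.

Consider a random $a$ in one cell, and write $\bar u=\mathbb Eu_a$ and $\bar v=\mathbb Ev_a$. Call its law *spread* if, for every $z\ne0$,
$$\Pr(|\langle v_a-\bar v,z\rangle|>\tau)\le6\exp\Big(-\frac{m\tau^2}{5L\rho^2\|z\|_\infty^2}\Big),\tag{9}$$
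$$\Pr(|\langle u_a-\bar u,z\rangle|>\tau)\le6\exp\Big(-\frac{m\tau^2}{5L\sigma^2\|z\|_\omega^2}\Big).\tag{10}$$

**Lemma 9 (Spreading).** For every random $a$ in a cell, there is a function $Z$ of $a$ with $H(Z)\le m$ such that each conditional law of $a$ given $Z$ is spread.

*Proof.* Put $b=1+1/L$, and let $[v]$ be the $L_b(\nu/B)$ norm of $Bv/\nu$. Then $\|v\|_1\le[v]$ for $v$ supported where $\nu>0$. By (8), $[v_P]\le\rho(B/\rho)^{1-1/b}\le2\rho$. Fix $Q$ in the cell and set
$$\Phi(u,v)=\|u-u_Q\|_{1/\omega}^2/\sigma^2+L[v]^2/\rho^2.$$
On averages of the pairs $(u_P,v_P)$ over the cell, $0\le\Phi\le5L$.

Choose the partition $Z$ of the cell that maximizes
$$\mathbb E\,\Phi(\mathbb E[(u_a,v_a)\mid Z])-(5L/m)H(Z).$$
Comparison with the trivial partition gives $H(Z)\le m$.

Now fix a part, and a subset of it with conditional probability $\gamma>0$. Let $(\delta u,\delta v)$ be the mean on the subset minus the mean on the part. Split the part along this subset. Per unit mass of the part, the entropy rises by at most $\gamma\log(e/\gamma)$. By (2), the first term rises by at least $\gamma(\|\delta u\|_{1/\omega}^2/\sigma^2+\|\delta v\|_1^2/\rho^2)$. Maximality therefore gives
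$$\|\delta u\|_{1/\omega}^2/\sigma^2+\|\delta v\|_1^2/\rho^2\le(5L/m)\log(e/\gamma).$$
For the subset $\{\langle v_a-\bar v,z\rangle>\tau\}$, we have $\|\delta v\|_1\ge\tau/\|z\|_\infty$. For the corresponding subset for $u$, we have $\|\delta u\|_{1/\omega}\ge\tau/\|z\|_\omega$. Solving for $\gamma$ and adding the two tails gives (9) and (10). ∎

### D.3 Planting Needles

Fix also a *height* $\eta\in(0,1/2]$. Put $\lambda_x=\eta^2\omega_x/L$ and $t=\lceil\eta^2B/p\rceil\le B$.

A *sketch* of $s\in\{-1,0,1\}^{\mathcal X}$ is a vector with independent coordinates $\hat s_x=s_x\,\mathrm{Poisson}(\lambda_x)/\lambda_x$. Since $e^y-1-y\le y^2$ on $[-1,1]$,
$$\mathbb Ee^{\langle\theta,\hat s-s\rangle}\le\exp\Big(\sum_x|s_x|\theta_x^2/\lambda_x\Big)\quad\text{if }|\theta_x|\le\lambda_x\text{ for all }x.\tag{11}$$

**Definition D.1.** A *$(p,\eta)$-needle* is a random triple $(a,s,Y)$, with $a\in\mathcal P$, $s\in\{-1,0,1\}^{\mathcal X}$ and $Y$ discrete, such that:

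1. $\|\eta s\|_\omega^2\le3L^6p$ almost surely;
2. $Y$ determines a vector $\hat s$ which, given $s$, is distributed as a sketch of $s$;
3. $Y$ determines the cell of $a$, and each conditional law of $a$ given $Y$ is spread.

Its *signal* is $S=\mathbb E\langle a-\bar a,\eta s\rangle$, where $\bar a=\mathbb E[a\mid Y]$.

**Lemma 10 (Planting).** If a $(p,\eta)$-needle has $\mathbb E|s_x|\le1/t$ for every $x$, then $S\le29\tau$.

*Proof.* Take $t$ independent copies $(a_i,s_i,Y_i)$, and write $\mathbf s=(s_i)$ and $\mathbf Y=(Y_i)$. A bar with index $i$ denotes a conditional mean given $Y_i$. Define, coordinatewise,
$$N=\sum_i|s_i|,\qquad G=\eta\,\mathbf 1\{N\le L\}\sum_is_i.$$
Then $\|G\|_\infty\le L\eta$. Given any one copy, $N_x$ is at most one plus a binomial variable of mean at most 1. Hence, conditionally on that copy,
$$\mathbb E[N_x\mathbf 1\{N_x>L\}]\le2/(L-1)!\le e^{-L}.\tag{12}$$
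Let $\mathcal E$ be the event $\langle\nu,\mathbf 1\{N>L\}\sum_j|\hat s_j|\rangle\le\tau$. It is determined by $(\mathbf Y,\mathbf s)$, and $\Pr(\mathcal E^c)\le Be^{-L}/\tau\le L^{-10}$.

**Step 1: A fresh hypothesis barely depends on the needles.** Suppose that, given $(\mathbf Y,\mathbf s)$, $Q$ has the law of $a_i$ given $Y_i$. We claim that, for some function $c_i$,
$$\Pr\big(\mathcal E,\ |\langle Q-\bar a_i,G\rangle-c_i(Q,\mathbf Y)|>6\tau\big)\le e^{-2\kappa}.\tag{13}$$

Let $D=u_Q-\bar u_i$, so that $|D|\le\nu$ and $\|D\|_{1/\omega}\le\sigma$. Put $\zeta=\tau/(2L^2\sigma^2)$. Let $D^-$ keep the coordinates of $D$ where $\zeta\eta|D_x|\le\lambda_x$, and let $D^+=D-D^-$. On the support of $D^+$ we have $|D_x|>\eta\omega_x/(L\zeta)$, so $\|D^+\|_1\le L\zeta\sigma^2/\eta$.

Set $c_i=\eta\langle D^-,\sum_{j\ne i}\hat s_j\rangle$ and $\chi=\mathbf 1\{N\le L\}$. The difference in (13) is the sum of six terms. Each has absolute value at most $\tau$, with the following exceptions.

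1. $\langle w_Q-\bar w_i,G\rangle$. There is no exception, since $8\Delta L\le\tau$.
2. $\langle v_Q-\bar v_i,G\rangle$. Condition on $(\mathbf Y,\mathbf s)$. By (9), the exception has probability at most $6e^{-m/(5L^{11})}$.
3. $\langle D,\eta\chi s_i\rangle$. Condition on $(\mathbf Y,\mathbf s)$. By (10) and property 1, the exception has probability at most $6e^{-m/(15C_1^2L^{16})}$.
4. $\langle D^+,\eta\chi\sum_{j\ne i}s_j\rangle$. There is no exception, since $L^2\zeta\sigma^2\le\tau$.
5. $\langle D^-,\eta\chi\sum_{j\ne i}(s_j-\hat s_j)\rangle$. Given $(\mathbf s,Y_i,Q)$, the $\hat s_j$ with $j\ne i$ are independent sketches. By (11), the moment generating function at $\pm\zeta$ is at most $e^{\zeta^2L^2\sigma^2}$. So the exception has probability at most $2e^{-m/(4C_1^2L^{10})}$.
6. $-\langle D^-,\eta(1-\chi)\sum_{j\ne i}\hat s_j\rangle$. There is no exception on $\mathcal E$.

Since $\kappa=m/L^{17}$, these probabilities sum to at most $e^{-2\kappa}$. This proves (13).

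**Step 2: The target.** The means $\langle\bar a_i,G\rangle$ may be large, so we cancel them. Let
$$W=\big(\lfloor\langle\bar a_i,G\rangle/\tau\rfloor\big)_{i\le t}.$$
Then $H(W)\le t\log(2L/\tau+2)\le tL$. Using fresh randomness, draw $\tilde{\mathbf s}$ from the law of $\mathbf s$ given $(\mathbf Y,W)$. Define $\tilde G$ and $\tilde{\mathcal E}$ from $(\mathbf Y,\tilde{\mathbf s})$.

The pair $(\mathbf Y,\tilde{\mathbf s})$ has the law of $(\mathbf Y,\mathbf s)$ and produces the same $W$. Thus $|\langle\bar a_i,G-\tilde G\rangle|\le\tau$ for all $i$. The target is
$$f=\frac12+\frac{G-\tilde G-13\tau}{L^{15}}\in[0,1]^{\mathcal X}.$$

**Step 3: The sub-list.** Form an array $A$ with $t$ rows and $K=\lceil e^\kappa\rceil$ columns. Plant $a_i$ at an independent uniform position $J_i$ of row $i$. Fill the rest of that row with fresh draws from the law of $a_i$ given $Y_i$, called *decoys*. The $J_i$ are independent and uniform even given $A$. The sub-list contains one hypothesis for each distinct distribution in $A$.

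Apply (13) to a decoy $Q$, once with $G$ and once with $\tilde G$. When neither deviation exceeds $6\tau$, we have $\langle Q,G-\tilde G\rangle\le13\tau$, so $Q$ is null. Hence all decoys are null, except with probability at most $2L^{-10}+2tKe^{-2\kappa}$.

For $i\ne i'$, the probability that $a_{i'}=a_i$ while no decoy in row $i'$ equals $a_i$ is at most $1/K$, by exchangeability in that row.

Let $\mathcal G$ be the event that all decoys are null and every behavior in $A$ occurs there exactly once. Then
$$\Pr(\mathcal G^c)\le2L^{-10}+2tKe^{-2\kappa}+t^2/K\le3L^{-10}.$$

**Step 4: Signal creates behaviors.** Draw a fresh $s_i'$ from the law of $s_i$ given $Y_i$. Let $G^{(i)}$ be $G$ recomputed with $s_i'$ in place of $s_i$, and put
$$U_i=\langle a_i-\bar a_i,\eta(s_i-s_i')\rangle.$$
Then $\mathbb EU_i=S$. By (8) and property 1,
$$|U_i|\le2\sigma\sqrt{3L^6p}+2\rho+8\Delta\le L^4\rho.$$
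Write $c_i=c_i(a_i,\mathbf Y)$ and consider three inequalities.

- $\langle a_i-\bar a_i,G-G^{(i)}\rangle\ge U_i-\tau$. Only truncation makes the left side differ from $U_i$. By (12), the inequality fails with probability at most $2e^{-L}/\tau\le L^{-10}$.
- $|\langle a_i-\bar a_i,G^{(i)}\rangle-c_i|\le6\tau$. Here (13) applies with $Q=a_i$, so the failure probability is at most $L^{-10}+e^{-2\kappa}$.
- $|\langle a_i-\bar a_i,\tilde G\rangle-c_i|\le6\tau$. The divergence of the law of $(a_i,\mathbf Y,\tilde{\mathbf s})$ from the law in (13) is $I(a_i;\tilde{\mathbf s}\mid\mathbf Y)\le I(a_i;W\mid\mathbf Y)$. By (3), the failure probability is at most $L^{-10}+(I(a_i;W\mid\mathbf Y)+1)/(2\kappa)$.

The $a_i$ are independent given $\mathbf Y$, so $\sum_iI(a_i;W\mid\mathbf Y)\le tL$. Averaged over $i$, the total failure probability is therefore at most $L^{-9}$.

If all three inequalities hold, the effect of $a_i$ is at least $(U_i-27\tau)/L^{15}$. This is at least $\rho/L^{19}\ge\Delta$ when $U_i\ge28\tau$. Let $M$ count the rows whose planted entry is a $\Delta$-behavior. We have shown that
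$$\Pr(U_1\ge28\tau)\le\mathbb EM/t+L^{-9}.\tag{14}$$

**Step 5: The behaviors cannot be located.** Run on $f$ the algorithm that Assumption 1 provides for the sub-list. If $|R|\le2t$, let $\mathcal I_i$ be the positions in row $i$ whose entry is reported and occurs only once in $A$. Otherwise let $\mathcal I_i=\emptyset$. In both cases $|\mathcal I_i|\le2t$.

On $\mathcal G$, the sub-list has at most $t$ behaviors, and exactly $M$ of them are $\Delta$-behaviors. Lemma 5 gives
$$\sum_i\Pr(J_i\in\mathcal I_i)\ge\tfrac14(\mathbb EM-3tL^{-10}).$$

Compare each outcome with one from the constant target $1/2-13\tau/L^{15}$, using $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(y'))\le(y-y')^2/(y'(1-y'))$. Given $A$, the report depends on the $J_i$ only through $f$. The chain rule therefore gives
$$I(J_1,\dots,J_t;R\mid A)\le5B(2L\eta/L^{15})^2\le20tp/L^{28}=20t\kappa/L^{10}.$$
Since $\log(K/(2t))\ge\kappa/2$, applying (4) given $A$ yields $\sum_i\Pr(J_i\in\mathcal I_i)\le42tL^{-10}$. Hence $\mathbb EM/t\le171L^{-10}\le L^{-9}$.

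Combining this with (14) and the bound on $|U_1|$,
$$S\le28\tau+2L^{-9}L^4\rho\le29\tau.\qquad∎$$

### D.4 Constructing a Better Design

**Step 1: One distribution for each level and height.** A mixture of $(p,\eta)$-needles is again a needle if the mixture index is included in $Y$. Its signal and its vector $(\mathbb E|s_x|)_x$ are the corresponding averages.

Mix an arbitrary needle with a trivial one, having constant $a$ and $s=0$, until Lemma 10 applies. This shows that $S\le29\tau(1+t\max_x\mathbb E|s_x|)$ for every needle. By minimax, there is a probability vector $q^{p,\eta}$ such that every $(p,\eta)$-needle satisfies
$$S\le29\tau\Big(1+t\sum_xq_x^{p,\eta}\,\mathbb E|s_x|\Big).\tag{15}$$

Use the levels $p\in\{B,B/2,B/4,\dots\}$ with $p\ge L^{28}$, and the heights $\eta_j=2^{-j}$ for $1\le j\le L$. There are at most $L$ levels and at most $L^2$ pairs. Let $\bar q$ be the average of the $q^{p,\eta}$, or any probability vector if there are no levels. Set
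$$n=(\omega+\nu+B\bar q)/3.$$
Then $q^{p,\eta}\le3L^2n/B$. Since $t\le1+\eta^2B/p$, (15) implies
$$S\le29\tau\big(2+3L^2\,\mathbb E\|\eta s\|_n^2/p\big).\tag{16}$$

Define
$$V(p)=\sup\Big\{\mathbb E\max_P\langle P,z\rangle:\ z\in\mathcal S(n),\ \mathbb E\|z\|_n^2\le p\Big\},$$
so that $V(B)=r(n)$. We will show that, at every level,
$$V(p)\le V(p/2)+118\rho/L^2.\tag{17}$$

**Step 2: Splitting a perturbation into needles.** Take $z$ as in the definition of $V(p)$, and let $a=a(z)$ attain the maximum over $P$. Put $z'=z\,\mathbf 1\{\|z\|_n^2\le L^6p\}$. Expanding the absolute value of each coordinate in binary gives
$$z'=\sum_{j=1}^L\eta_js^j+e,\qquad s^j\in\{-1,0,1\}^{\mathcal X},\qquad\|e\|_\infty\le2^{-L},\qquad\sum_j\eta_j^2|s_x^j|\le(z_x')^2.$$

Let $Y_0$ consist of the cell of $a$ and conditionally independent sketches of the $s^j$ at their heights. Apply Lemma 9 to each conditional law of $a$ given $Y_0$, obtaining $Z$. Put $Y=(Y_0,Z)$. Since $\omega\le3n$, each $(a,s^j,Y)$ is a $(p,\eta_j)$-needle.

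**Step 3: $Y$ carries little information.** The cell and $Z$ contribute at most $2m$ to $I(z;Y)$.

Given $z$, the sketches consist of independent Poisson counts indexed by $(j,x,\text{sign})$. Each has mean $\mu\le\omega_x/L$, and the expected sum of these means is at most $\mathbb E\|z\|_\omega^2/L\le3p/L$. Compare them with independent counts of means $\mu'=\omega_x/(2LB)$, which sum to 1. We have
$$\mathrm{KL}(\mathrm{Poi}(\mu)\|\mathrm{Poi}(\mu'))\le\mu\log(2B)+\mu'.$$
Therefore
$$I(z;Y)\le2p/L+3p\log(2B)/L+1\le p/8.$$
By (7), $\mathbb E[z\mid Y]$ is admissible in $V(p/2)$. Hence
$$\mathbb E\langle\bar a,z\rangle=\mathbb E\langle\bar a,\mathbb E[z\mid Y]\rangle\le V(p/2).$$

**Step 4: The remainder is small.** By (16), the signals of the $L$ needles sum to at most $29\tau(2L+3L^2)\le116\rho/L^2$.

The rounding error contributes at most $2\cdot2^{-L}\le\rho/L^2$ to $\mathbb E\langle a-\bar a,z\rangle$.

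Finally, $\Pr(z\ne z')\le L^{-6}$ by Markov's inequality. So (8) and Cauchy–Schwarz give
$$\mathbb E\langle a-\bar a,z-z'\rangle\le\sigma\sqrt{3p}\,L^{-3}+(2\rho+8\Delta)L^{-6}\le\rho/L^2.$$
Adding these three bounds to Step 3 proves (17).

**Step 5: Combination.** By (5) and $\nu\le3n$,
$$V(L^{28})\le4\Delta(1+\sqrt3L^{14})\le\rho/L.$$
Iterating (17) over the levels gives
$$r(n)\le119\rho/L<\rho/2\le r^*.$$
This contradicts the definition of $r^*$. It proves Proposition 8, and with it Theorem 3. ∎
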